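# Counting and Reaching the Fixed Points of Random Asymmetric Networks: A Universal Entropy and a Size-Independent Convergence Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A replica computation of Scardecchia predicts that a network of $N$ binary neurons, with independent Gaussian couplings and self-coupling $J_D>0$, has $(2\Phi(J_D))^{N+o(N)}$ fixed points, where $\Phi$ is the normal distribution function. We prove this formula and show that it is universal. It holds for every centered, normalized weight distribution with a finite fourth moment, for diluted networks whose mean degree diverges arbitrarily slowly, and for balanced layered architectures. It also extends to neuron-dependent self-couplings. The main step is to show that the dynamics turns approximate fixed points into nearby exact ones.

We then study which fixed points the Gaussian network reaches. Its convergence threshold was observed to drift upwards with $N$. We prove that it stays bounded: for $J_D\ge4$, with high probability, the asynchronous dynamics stops after $O(N)$ flips from every initial state and in every update order. For every $J_D>0$, however, random-site updates from a random state avoid all but an exponentially small fraction of the fixed points for an exponentially long time. For $J_D\le1/200$ they avoid all of them.

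## 1 Introduction

### 1.1 Motivation

A recurrent network can store information in its fixed points only if there are many of them and the dynamics can find them. With symmetric synapses, an energy function guarantees convergence. With asymmetric synapses, even the existence of a fixed point is in doubt.

Scardecchia [1] (see also [2]) proposed a local learning algorithm motivated by the effect of a self-coupling $J_D$ on a random asymmetric network. The central analytical result of [1] is that the number $Z$ of fixed points satisfies
$$\frac1N\log Z\longrightarrow\log\bigl(2\Phi(J_D)\bigr). \tag{1}$$
The same work gives evidence for an overlap gap at small $J_D$ and for the accessibility of rare fixed points. It also reports a size-dependent threshold $J_a(N)$ above which the simple dynamics converges.

Formula (1) was obtained by the replica method, for one fully connected Gaussian population. Biological and hardware networks are diluted, layered and non-Gaussian, so it is natural to ask how much of this structure the formula tolerates. It is equally natural to ask whether a fixed self-coupling can stabilize networks of every size. We address both questions rigorously.

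### 1.2 Structure of the Paper

- Section 2 reviews earlier work and the tools we borrow.
- Section 3 proves our main result, Theorem 1, which extends (1) to a broad class of weight distributions and architectures.
- Section 4 proves that $J_a(N)$ is bounded (Theorem 2) and that almost all of the counted fixed points are inaccessible (Theorem 3).
- Section 5 discusses what remains open.

## 2 Background and Related Work

### 2.1 Fixed Points of Random Networks

Stern, Sompolinsky and Abbott [3] found exponentially many stable states in rate networks with self-couplings. Since [1], the replica analysis has been extended to dendritic neurons and input fields [4]. The exponent in (1) also appears in [5] as an annealed count, with numerical tests for uniformly distributed weights. Fixed points of Boolean networks with finite mean degree are studied in [6].

We know of no earlier proof of (1), even for Gaussian weights. It is suggested in [1] that the relative variance of $Z$ vanishes, which would suffice. Section 3.2 shows that it does not vanish.

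The closest rigorous results concern symmetric couplings. Dandi, Gamarnik and Zdeborová [7] combine moment estimates with Lindeberg's method to study local optima with $o(N)$ violated constraints. Minzer, Sah and Sawhney [8] treat exact constraints for bisections of dense random graphs.

### 2.2 Convergence of Asymmetric Dynamics

Hopfield's energy argument [9] requires symmetry. Diagonal-dominance criteria for asymmetric networks, as in [10], would require $J_D$ of order $\sqrt N$ here. Without self-coupling, simulations and mean-field calculations show exponentially long transients [11, 12].

The review [13] places the convergence threshold of the present model near $0.8$. Dynamical mean-field theory predicts a finite threshold for its dendritic variant [4]. These predictions are not rigorous and concern typical trajectories. Theorem 2 has a larger constant, but covers all trajectories.

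### 2.3 Tools

Upgrading a second-moment bound by concentration is an idea of Frieze [14], and we use Lindeberg's method as in [7, 15]. Our path estimates use the dyadic decomposition of Rademacher and Menshov, with a split into light and heavy entries in the spirit of [16]. Controlling a dynamics through its deviation from a potential is the viewpoint of near-potential games [17]. The comparison of $\sqrt\delta$ with $\delta\log(1/\delta)$ in Section 4.2 is the mechanism behind isolated solutions of the binary perceptron [18, 19].

Besides textbook inequalities, we use the following two statements about a sum $X=\sum_jX_j$ of independent variables.

- **Bernstein.** If $|X_j|\le\theta$ and $\operatorname{Var}X\le v$, then $|X-\mathbb EX|\le\sqrt{2vH}+2\theta H$ with probability at least $1-2e^{-H}$.
- **Berry–Esseen** [20]. If $\mathbb EX_j=0$ and $\operatorname{Var}X=1$, then $\sup_x|\mathbb P(X\le x)-\Phi(x)|\le C\sum_j\mathbb E\min(X_j^2,|X_j|^3)$ for an absolute constant $C$.

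Throughout, "w.h.p." means with probability tending to one as $N\to\infty$. Constants $C$ do not depend on $N$.

## 3 A Universal Entropy of Fixed Points

We first bound the second moment for Gaussian weights. We then show that approximate fixed points can be repaired. This lets us replace $Z$ by a smooth partition function, whose free energy is insensitive to the law of the weights.

### 3.1 Model Definition

States are vectors $s\in\{\pm1\}^N$. The matrix $J$ has zero diagonal, and neuron $i$ has a deterministic self-coupling $\kappa_i$. Put
$$h_i(s)=s_i(Js)_i .$$
Neuron $i$ is *unstable* if $h_i(s)+\kappa_i<0$. A *fixed point* is a state with no unstable neuron, and $Z$ is the number of fixed points.

A *run* is a sequence of states in which each step flips one unstable neuron. A run that cannot be extended ends at a fixed point.

The law of $J$ may depend on $N$. We make two assumptions, with $K$ a constant.

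**(A1) Balance.** The entries $J_{ij}$ are independent and centered, with variances $P_{ij}\le K/N$. Every row and every column of $P$ sums to one.

**(A2) Weak synapses.** We have $L_N:=\sum_{i,j}\mathbb E\min(J_{ij}^2,|J_{ij}|^3)=o(N)$, and $\max_{i,j}|J_{ij}|\to0$ in probability.

**Theorem 1.** *Assume (A1) and (A2), and let $\kappa_i\ge\kappa_0$ for all $i$, where $\kappa_0>0$ is fixed. Set $\Sigma_N=\frac1N\sum_i\log(2\Phi(\kappa_i))$. Then*
$$\frac1N\log Z-\Sigma_N\longrightarrow0\qquad\text{in probability.}$$

The *Gaussian model* of [1] has $J_{ij}\sim\mathcal N(0,1/N)$ and $\kappa_i=J_D$. Multiplying all couplings by $\sqrt{N/(N-1)}$ puts it in our setting, with self-coupling $k=J_D\sqrt{N/(N-1)}$. Thus Theorem 1 contains (1). It also covers the following networks.

- **General weights:** $J_{ij}=X_{ij}/\sqrt{N-1}$, with $X_{ij}$ drawn from any fixed law of mean zero, variance one and finite fourth moment.
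- **Diluted networks:** each synapse is present with probability $d/(N-1)$ and then equals $\pm d^{-1/2}$ with a fair sign, where $d\to\infty$ at any rate.
- **Layered networks:** finitely many layers of comparable size, with weights of either kind, scaled blockwise to have a doubly stochastic variance matrix.

### 3.2 Disorder Average

Let $g,g'$ be standard Gaussians with correlation $q$, and define
$$G_\kappa(q)=\frac{\mathbb P(g\ge-\kappa,\ g'\ge-\kappa)}{\Phi(\kappa)^2},\qquad I(q)=\sum_\pm\frac{1\pm q}2\log(1\pm q).$$
By the Hermite expansion, $G_\kappa$ is a power series on $[-1,1]$ with nonnegative coefficients and constant term $1$. Differentiating the bivariate normal distribution in its correlation gives
$$\frac{d}{d\alpha}G_\kappa(\sin\alpha)=\frac{e^{-\kappa^2/(1+\sin\alpha)}}{2\pi\Phi(\kappa)^2},\qquad|\alpha|<\frac\pi2. \tag{2}$$
For $\kappa\ge0$, put $\xi=(1-\Phi(\kappa))/\Phi(\kappa)\in(0,1]$. Then $G_\kappa(1)=1+\xi$ and $G_\kappa(-1)=1-\xi^2$.

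The next inequality replaces the saddle-point analysis.

**Lemma 1.** *For all $\kappa\ge0$ and $|q|\le1$,*
$$\tfrac12\bigl(G_\kappa(q)^2+G_\kappa(-q)^2\bigr)\le2-\sqrt{1-q^2}\le e^{I(q)}.$$

*Proof.* By symmetry, take $q=\sin\alpha$ with $0\le\alpha\le\pi/2$, and put $r=\cos\alpha$. Write $G_\kappa(\pm q)=1+E\pm O$, where $E,O\ge0$ collect the nonconstant even terms and the odd terms of the series. The left side equals
$$1+2E+E^2+O^2\le1+2E+(E+O)^2 .$$
Comparing the even terms with their values at $q=1$ gives
$$2E\le(\xi-\xi^2)q^2\le2(\xi-\xi^2)(1-r).$$
By (2), $G_\kappa(\sin\alpha)$ is convex in $\alpha$, so $E+O\le2\xi\alpha/\pi$. Concavity of the sine gives $(2\alpha/\pi)^2\le2\sin^2(\alpha/2)=1-r$. Therefore
$$2E+(E+O)^2\le(2\xi-\xi^2)(1-r)\le1-r,$$
which is the first inequality.

For the second, let $f(q)=I(q)-\log(2-r)$. Then $f(0)=f'(0)=f(1)=0$, and
$$f''(q)=\frac{2(1-r)(2r-1)}{r^3(2-r)^2}.$$
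So $f$ is convex, hence nonnegative, on $[0,\sqrt3/2]$. On $[\sqrt3/2,1]$ it is concave with nonnegative endpoint values. ∎

**Lemma 2.** *If the entries are Gaussian, (A1) holds and $\kappa_i\ge\kappa_0>0$, then*
$$\mathbb EZ=e^{N\Sigma_N},\qquad \mathbb EZ^2\le e^{o(N)}(\mathbb EZ)^2 .$$

*Proof.* The rows of $J$ are independent and each $h_i(s)$ is standard Gaussian, which gives the first moment. For two states $s,t$, put $\sigma_i=s_it_i$. The correlation of $h_i(s)$ and $h_i(t)$ is $\sigma_i(P\sigma)_i$. Hence, with $\sigma$ uniform on $\{\pm1\}^N$,
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\mathbb E_\sigma\prod_iG_{\kappa_i}\bigl(\sigma_i(P\sigma)_i\bigr). \tag{3}$$

Fix $\varepsilon>0$. By (A1), $\|P\|\le1$ and $\sum_{i,j}P_{ij}^2\le K$, so at most $K/\varepsilon^2$ singular values of $P$ exceed $\varepsilon$. Project the cube onto the span of the corresponding right singular vectors, and partition the image into sets of diameter at most $\varepsilon\sqrt N$. This divides the cube into at most $C(\varepsilon,K)$ cells, in each of which $\|P\sigma-P\sigma'\|_2\le3\varepsilon\sqrt N$.

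Let $\mathcal C$ be a cell, let $\mu$ be its barycenter, and put $q=P\mu$. Subadditivity of entropy, followed by convexity of $I$ and (A1), gives
$$\mathbb P(\sigma\in\mathcal C)\le e^{-\sum_jI(\mu_j)}\le e^{-\sum_iI(q_i)}.$$
By Cauchy–Schwarz and Lemma 1,
$$\mathbb E_\sigma\Bigl[\mathbf 1_{\mathcal C}\prod_iG_{\kappa_i}(\sigma_iq_i)\Bigr]\le\mathbb P(\sigma\in\mathcal C)^{1/2}\prod_ie^{I(q_i)/2}\le1 .$$

The functions $G_\kappa$, $\kappa\ge\kappa_0$, are uniformly bounded away from zero. By (2), their logarithms are therefore uniformly Hölder continuous with exponent $1/2$. On $\mathcal C$ we have $\|P\sigma-q\|_2\le3\varepsilon\sqrt N$, so replacing $q$ by $P\sigma$ changes the product by a factor of at most $e^{C\sqrt\varepsilon N}$, with $C=C(\kappa_0)$.

Thus (3) is at most $C(\varepsilon,K)e^{C\sqrt\varepsilon N}$, and $\varepsilon$ is arbitrary. ∎

The ratio (3) does not tend to one. In the Gaussian model, conditionally on $s$ being fixed, the rows remain independent and $\sqrt NJ_{ij}$ has mean $s_is_j\lambda/\sqrt{N-1}$, where $\lambda=\Phi'(k)/\Phi(k)$. Bessel's inequality for the centered orthonormal family $(NJ_{ij}J_{ji})_{i<j}$ then gives $\operatorname{Var}Z/(\mathbb EZ)^2\ge\lambda^4/2$.

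### 3.3 Repairing Approximate Fixed Points

Flipping an unstable neuron may destabilize others, and a neuron may flip many times. To control this cascade, we bound the total effect of earlier flips on later ones.

Consider any path $s^0,\dots,s^m$ of single flips, not necessarily a run. Define
$$x_t=\tfrac12(s^t-s^{t-1}),\qquad R=\sum_{u<t}x_t^\top Jx_u .$$
The sum of the $x_t$ over any time interval belongs to $\{0,\pm1\}^N$. Consequently, if neuron $i$ flips $n_i$ times, the coefficient of $J_{ij}$ in $R$ satisfies
$$\Bigl|\sum_{u<t}x_{t,i}\,x_{u,j}\Bigr|\le\min(n_i,n_j). \tag{4}$$

**Lemma 3.** *Assume (A1) and (A2). There is $\tau_0=\tau_0(K)\in(0,1/2)$ with the following property. Fix $0<\tau\le\tau_0$, and let $m$ be the power of two in $(\tau N/2,\tau N]$. Then, w.h.p., every path of $m$ flips has $R\le\tau^{1/9}m$.*

*Proof.* Write $m=2^\ell$. For $0\le l\le\ell$, set
$$m_l=2^{-l}m,\qquad\delta_l=m_l/N,\qquad\theta_l=\delta_l^{1/8},\qquad J^{(l)}_{ij}=J_{ij}\mathbf 1\{|J_{ij}|\le\theta_l\}.$$
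Also put $J^{(-1)}=J$ and $\theta_{-1}=\max|J_{ij}|$.

Cut time into consecutive blocks of length $m_l$. For a matrix $M$, let $R_l(M)$ be the sum of $x_t^\top Mx_u$ over pairs $u<t$ in the same block. Since $R_\ell=0$,
$$R=\sum_{l=0}^{\ell-1}\Bigl(R_l(J^{(l)})-R_{l+1}(J^{(l)})\Bigr)+\sum_{l=0}^{\ell-1}R_l\bigl(J^{(l-1)}-J^{(l)}\bigr). \tag{5}$$

*Light entries.* In the first sum, each block of level $l$ contributes $y^\top J^{(l)}x$, where $x$ and $y$ are the sums of the $x_t$ over its two halves. These vectors lie in $\{0,\pm1\}^N$ and have at most $m_l/2$ nonzero coordinates. There are at most $(4e/\delta_l)^{m_l}$ such pairs.

Because $J_{ij}$ is centered, $|\mathbb EJ^{(l)}_{ij}|\le K/(N\theta_l)$. For a fixed pair, $y^\top J^{(l)}x$ therefore has mean at most $Km_l\delta_l^{7/8}$ in absolute value. Its variance is at most $Km_l\delta_l$, and its summands are bounded by $\theta_l$.

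Apply Bernstein's inequality with $H=2m_l\log(4e/\delta_l)$. Except with probability $2(4e/\delta_l)^{-m_l}\le2/N$, all pairs satisfy
$$|y^\top J^{(l)}x|\le Cm_l\theta_l\log(1/\delta_l),\qquad C=C(K).$$
Summing over the blocks and the $O(\log N)$ levels, the first sum in (5) is w.h.p. at most $Cm\tau^{1/8}\log(1/\tau)$.

*Heavy entries.* Let $\Gamma_l=\{(i,j):|J_{ij}|>\theta_l\}$. Ordered pairs belong to $\Gamma_l$ independently, with probability at most $p_l=K\delta_l^{-1/4}/N$. For $v\le m_l$, the probability that some $v$ neurons span at least $2v$ pairs of $\Gamma_l$ is at most
$$\binom Nv\binom{v^2}{2v}p_l^{2v}\le\Bigl(6K^2\frac vN\,\delta_l^{-1/2}\Bigr)^v\le\Bigl(6K^2\sqrt{v/N}\Bigr)^v .$$
If $6K^2\sqrt{\tau_0}\le1/2$, the sum over $v$ is $O(N^{-1/4})$, as one sees by splitting at $v=\sqrt N$. So w.h.p. no such set exists at any level.

Let $n_i$ now count the flips of $i$ within one block of level $l$. Applying the preceding statement to each set $\{i:n_i\ge a\}$ gives
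$$\sum_{(i,j)\in\Gamma_l}\min(n_i,n_j)\le2\sum_{a\ge1}|\{i:n_i\ge a\}|=2m_l .$$
The matrix $J^{(l-1)}-J^{(l)}$ is supported on $\Gamma_l$, and its entries are bounded by $\theta_{l-1}$. By (4) and (A2), the second sum in (5) is w.h.p. at most
$$2m\sum_l\theta_{l-1}\le\bigl(C\tau^{1/8}+o(1)\bigr)m .$$
Taking $\tau_0$ small completes the proof. ∎

For a margin $\eta>0$, define the *deficit* of a state by
$$\Delta_\eta(s)=\sum_i\bigl(\eta-\kappa_i-h_i(s)\bigr)_+ .$$

**Lemma 4.** *Under the hypotheses of Theorem 1, fix $0<\eta\le\kappa_0$ and $0<\tau\le\tau_0$ with $\tau^{1/9}\le\eta/4$. Then, w.h.p., every run that starts at a state with $\Delta_\eta\le\eta\tau N/4$ has fewer than $\tau N$ flips. In particular, every such state is within Hamming distance $\tau N$ of a fixed point.*

*Proof.* Suppose the run makes $m$ flips, at neurons $i_1,\dots,i_m$, with $m$ as in Lemma 3. Instability of $i_t$ means that $x_t^\top Js^{t-1}>\kappa_{i_t}$. Put $x=\sum_tx_t$. Since $s^{t-1}=s^0+2\sum_{u<t}x_u$, summing over $t$ gives
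$$\sum_t\kappa_{i_t}<x^\top Js^0+2R. \tag{6}$$
As all $\kappa_i\ge\eta$,
$$x^\top Js^0=-\sum_{i:\,x_i\ne0}h_i(s^0)\le\Delta_\eta(s^0)+\sum_t(\kappa_{i_t}-\eta).$$
Hence $\eta m<\Delta_\eta(s^0)+2R\le\eta\tau N/4+\eta m/2<\eta m$, a contradiction. ∎

### 3.4 Computing the Number of Fixed Points

*Proof of Theorem 1.* For the upper bound, let $L_{N,i}$ be the contribution of row $i$ to $L_N$. Independence of the rows and the Berry–Esseen inequality give
$$\mathbb EZ\le2^N\prod_i\bigl(\Phi(\kappa_i)+CL_{N,i}\bigr)\le e^{N\Sigma_N+2CL_N}.$$
Markov's inequality and (A2) now give the upper bound.

For the lower bound, fix $\eta>0$ with $3\eta<\min\{\kappa_0,\log(2\Phi(\kappa_0))\}$. Take $\tau$ as in Lemma 4, and set $\beta=4/(\eta\tau)$.

Let $V$ be the convolution of $y\mapsto(-y-\eta)_+$ with a smooth symmetric probability density supported in $[-\eta,\eta]$. Then $V$ vanishes on $[0,\infty)$, satisfies $V(y)\ge(-y-\eta)_+$, and has bounded derivatives of orders one to three. Define
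$$F(J)=\log\sum_s\exp\Bigl(-\beta\sum_iV\bigl(h_i(s)+\kappa_i-2\eta\bigr)\Bigr).$$
The entry $J_{ij}$ appears only in $h_i$, with coefficient $\pm1$. So the first three derivatives of $F$ in any single entry are bounded by a constant depending only on $\beta$ and $V$.

*Gaussian weights.* Let $\tilde J$ have independent centered Gaussian entries with variances $P_{ij}$. Let $\tilde Z$ count its fixed points for the self-couplings $\kappa_i-2\eta$, so that $e^{F(\tilde J)}\ge\tilde Z$. By Lemma 2 and the Paley–Zygmund inequality,
$$\mathbb P\bigl(F(\tilde J)\ge\log(\mathbb E\tilde Z/2)\bigr)\ge e^{-o(N)}.$$
As a function of the underlying standard Gaussians, $F(\tilde J)$ has Lipschitz constant at most $C(\sum P_{ij})^{1/2}=C\sqrt N$. For any fixed $\varepsilon>0$, it therefore exceeds its mean by $\varepsilon N$ only with exponentially small probability. It follows that
$$\mathbb EF(\tilde J)\ge\log\mathbb E\tilde Z-o(N)\ge N(\Sigma_N-2\eta)-o(N),$$
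where we used that $\log\Phi$ is $1$-Lipschitz on $[0,\infty)$.

*General weights.* Replace the entries of $\tilde J$ by those of $J$ one at a time, expanding $F$ to second order around the value $0$ of the entry being replaced. The first two moments agree, and the remainder at value $y$ is at most $C\min(y^2,|y|^3)$. Thus
$$|\mathbb EF(J)-\mathbb EF(\tilde J)|\le CL_N+C\sum_{i,j}P_{ij}^{3/2}=o(N).$$
The Efron–Stein inequality gives $\operatorname{Var}F(J)\le CN$. Hence $F(J)\ge N(\Sigma_N-3\eta)$ w.h.p.

*Exact fixed points.* The sum of the penalties $V$ is at least $\Delta_\eta(s)$, so
$$e^{F(J)}\le\bigl|\{s:\Delta_\eta(s)\le\eta\tau N/4\}\bigr|+2^Ne^{-N}.$$
By Lemma 4, the set on the right is w.h.p. covered by $Z$ Hamming balls of radius $\tau N$. Each ball contains at most $(e/\tau)^{\tau N}$ states. Therefore, w.h.p.,
$$\frac1N\log Z\ge\Sigma_N-3\eta-\tau\log(e/\tau)-o(1).$$
Since $\eta$ and $\tau$ can be arbitrarily small, the theorem follows. ∎

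**The column condition in (A1) cannot be dropped.** Take Gaussian weights and $\kappa_i=\kappa$. Let every neuron spread its unit input variance evenly over the same $\varepsilon N$ hub neurons, omitting itself.

Given the state of the hubs, every other neuron has two stable values with probability $a=2\Phi(\kappa)-1$, and one otherwise, independently of the rest. Hoeffding's inequality and a union bound over hub states give, w.h.p.,
$$\tfrac1N\log Z\le(a+\sqrt\varepsilon+\varepsilon)\log2 .$$
For small $\varepsilon$, this is strictly below $\log(1+a)=\log(2\Phi(\kappa))$.

## 4 Accessing the Fixed Points

We now turn from counting to dynamics. We first show that a constant self-coupling forces convergence, and then that the fixed points reached are exponentially rare.

### 4.1 Convergence at a Constant Self-Coupling

In part (b) below, the field $Js$ is replaced by $(J+Q)s+b$. The vector $b$ represents a static input. The matrix $Q$ represents symmetric learned couplings, such as Hebbian ones, and may depend on $J$.

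**Theorem 2.**

*(a) Under (A1) and (A2), there is $\kappa^*=\kappa^*(K)$ such that, if all $\kappa_i\ge\kappa^*$, then w.h.p. every run has fewer than $N$ flips.*

*(b) In the Gaussian model, w.h.p., the following holds simultaneously for all $J_D\ge4$, all $b\in\mathbb R^N$ and all symmetric $Q$ with zero diagonal. With $S=\frac12(J+J^\top)+Q$, the number of flips in any run is at most*
$$\frac{N+\frac12\|S\|N+\|b\|_1}{J_D-3.98}.$$
*If each step may flip an arbitrary set of unstable neurons, the same bound holds with denominator $J_D-3.98-\|S\|$, whenever this is positive.*

For $Q=0$, the matrix $S$ is a Gaussian Wigner matrix and $\|S\|\to\sqrt2$ in probability. So the network of [1] stops within $2N/(J_D-3.98)$ flips, and $J_a(N)\le4$ for large $N$. Its synchronous dynamics converges from every state for $J_D\ge5.4$.

Part (b) rests on a bound for the antisymmetric part $A=\frac12(J-J^\top)$. Its entries above the diagonal are independent $\mathcal N(0,1/(2N))$ variables.

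For an arbitrary sequence of states $\gamma=(s^0,\dots,s^T)$, again put $x_t=\frac12(s^t-s^{t-1})$. Define its total number of flips and its *work* by
$$|\gamma|=\sum_t\|x_t\|_1,\qquad W(\gamma)=\sum_tx_t^\top As^{t-1}=\frac12\sum_t(s^t)^\top As^{t-1}.$$
Reversing a step changes the sign of its work. The work of a closed sequence depends only on its increments, because they sum to zero.

**Lemma 5.** *In the Gaussian model, w.h.p., $W(\gamma)\le3.98\,|\gamma|+N$ for every $\gamma$.*

*Proof.* **Step 1: variances.** Write $W(\gamma)=\sum_{i<j}w_{ij}A_{ij}$, and let $n_i$ be the number of flips of $i$. A step contributes $\pm1$ to $w_{ij}$ if it flips exactly one of $i,j$, and $0$ otherwise. While $s_i$ is constant, the contributions of successive flips of $j$ alternate in sign. Hence
$$|w_{ij}|\le n_i+n_j,\qquad|w_{ij}|\le2\min(n_i,n_j)+1 .$$
For a closed sequence, the first and last stretches of constant $s_i$ merge, so $|w_{ij}|\le2\min(n_i,n_j)$.

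Suppose $|\gamma|\le m\le N/4$. If $n_i,n_j\ge1$, then $w_{ij}^2\le\frac92n_in_j$: use the first bound when $n_i=n_j$ and the second otherwise. At most $m(N-m)$ pairs contain exactly one neuron that flips, and these have $w_{ij}^2\le1$. Thus
$$\operatorname{Var}W(\gamma)\le\frac{m(N-m)+\frac94m^2}{2N}\le\frac{21}{32}\,m. \tag{7}$$

Let $\bar\gamma$ be $\gamma$ followed by one step back to $s^0$, with coefficients $\bar w_{ij}$. The extra step rounds each $n_i$ up to an even number. We claim that $\bar w_{ij}^2\le8n_in_j$. Assume $n_i\le n_j$.

- If $n_i=0$, then $\bar w_{ij}=0$.
- If $n_i=n_j=1$, the extra step flips both neurons, so $|\bar w_{ij}|\le2$.
- If $n_i=1<n_j$, then $|\bar w_{ij}|\le4$.
- If $n_i\ge2$, then $|\bar w_{ij}|\le\frac83n_i$.

The claim holds in each case, and so
$$\operatorname{Var}W(\bar\gamma)=\frac1{2N}\sum_{i<j}\bar w_{ij}^2\le\frac{2m^2}N. \tag{8}$$

**Step 2: single flips.** A step that flips several neurons can be split into single flips, in increasing or in decreasing order of index. By antisymmetry, the average of the two resulting works is the work of the original step. Choosing the better order at each step, we may assume that every step flips one neuron.

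**Step 3: chaining.** Let $\ell$ be the largest integer with $2^{-9\ell}N\ge N^{1/4}$. Set
$$m_\ell=\lfloor2^{-9\ell}N\rfloor,\qquad m_j=2^{9(\ell-j)}m_\ell\quad(1\le j\le\ell),\qquad m_0=2^7m_1 .$$
Then $m_0=(1-o(1))N/4\le N/4$, and $m_j=(1-o(1))2^{-9j}N$ uniformly in $j\ge1$.

Consider a sequence $\gamma$ of $m_0$ steps, each flipping at most one neuron. Let $\gamma_j$ be the subsequence observed every $m_j$ steps. Then
$$W(\gamma)=W(\gamma_1)+\sum_{j=1}^{\ell-1}\bigl(W(\gamma_{j+1})-W(\gamma_j)\bigr)+\bigl(W(\gamma)-W(\gamma_\ell)\bigr).$$
A family of at most $e^H$ centered Gaussians, each of variance at most $v$, is bounded above by $\sqrt{2v(H+\log N)}$ except with probability $1/N$. We apply this $O(\log N)$ times, always with $H\ge m_\ell\gg\log N$.

There are at most $2^N(eN/m_1)^{m_0}$ choices of $\gamma_1$. By (7),
$$W(\gamma_1)\le(1+o(1))\,m_0\sqrt{\tfrac{21}{16}(1+13\log2)} .$$

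The difference $W(\gamma_{j+1})-W(\gamma_j)$ is a sum of $m_0/m_j$ terms. Each is the work of a piece of $\gamma_{j+1}$ with at most $m_j$ flips, closed by one extra step. There are at most $(2eN/m_{j+1})^{m_j}$ choices for its increments. By (8),
$$W(\gamma_{j+1})-W(\gamma_j)\le(1+o(1))\,m_0\sqrt{2^{2-9j}\bigl(1+(9j+10)\log2\bigr)} .$$

Finally, $\max|A_{ij}|\le N^{-1/3}$ w.h.p. The coefficients $\bar w_{ij}$ are integers, so each closed piece in the last difference has $\sum|\bar w_{ij}|\le\sum\bar w_{ij}^2\le4m_\ell^2$. That difference is therefore at most $4m_0m_\ell N^{-1/3}=o(m_0)$.

The first square root is below $3.625$. The square roots for $j=1,2,3$ are below $0.3328$, $0.0177$ and $0.0009$, and the remaining ones sum to less than $0.0001$. Hence $W(\gamma)\le3.98\,m_0$ for large $N$.

Cut a general sequence into pieces of $m_0$ steps, padding the last one with idle steps. Its work is at most $3.98(|\gamma|+m_0)\le3.98|\gamma|+N$. ∎

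*Proof of Theorem 2.* (a) Truncating the entries at $1$ w.h.p. changes nothing. After truncation, for each $x\in\{0,\pm1\}^N$ and each state $s$, the mean and variance of $x^\top Js$ are at most $N$. Bernstein's inequality and a union bound give $\max_{x,s}x^\top Js\le CN$ w.h.p.

Apply Lemma 3 with $\tau=\tau_0$. By (6), a run of $m$ flips would satisfy $\kappa^*m<CN+2m$. This is impossible for $\kappa^*=2+2C/\tau_0$.

(b) Let $\mathcal E(s)=\frac14s^\top Ss+\frac12b^\top s$. A step that flips only unstable neurons satisfies
$$J_D\|x_t\|_1\le x_t^\top\bigl((A+S)s^{t-1}+b\bigr)=x_t^\top As^{t-1}+\mathcal E(s^t)-\mathcal E(s^{t-1})-x_t^\top Sx_t .$$
The last term vanishes for a single flip, and is at most $\|S\|\|x_t\|_1$ in absolute value in general. The range of $\mathcal E$ on the cube has length at most $\frac12\|S\|N+\|b\|_1$. Summing over $t$ and applying Lemma 5 gives both bounds. The event in Lemma 5 does not involve $J_D$, $Q$ or $b$. ∎

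### 4.2 Typical Fixed Points Are Not Reached

The *random-site dynamics* repeatedly picks a uniformly random neuron and flips it if it is unstable. We start it from a uniformly random state.

**Theorem 3.** *In the Gaussian model, for each fixed $J_D>0$ there is $c>0$ such that the following holds w.h.p. There is a set $\mathcal F^*$ of at most $e^{-cN}Z$ fixed points such that, given $J$, the random-site dynamics reaches a fixed point outside $\mathcal F^*$ within $e^{cN}$ flips with probability at most $e^{-cN}$.*

*If $J_D\le1/200$, one can take $\mathcal F^*=\emptyset$, and no two fixed points have Hamming distance in $[10^{-4}N,\,4\cdot10^{-4}N]$.*

*Proof.* Let $\delta_0\le10^{-4}$ be chosen below. Call a fixed point $s$ *repelling* if every state $t$ at distance $d\in[\delta_0N,4\delta_0N]$ has more than $2d$ unstable neurons among those where it agrees with $s$. Let $\mathcal F^*$ be the set of fixed points that are not repelling.

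*Most fixed points are repelling.* Fix $s,t$ at such a distance $d=\delta N$, and condition on $s$ being a fixed point. The rows remain independent. If $s_i=t_i$, the correlation of $h_i(s)$ and $h_i(t)$ is at most $1-2\delta$. By (2) and $\arccos(1-2\delta)\ge2\sqrt\delta$, neuron $i$ is then unstable at $t$ with conditional probability at least
$$\Phi(k)\bigl(G_k(1)-G_k(1-2\delta)\bigr)\ge\nu\sqrt\delta,\qquad\nu=\frac{e^{-k^2}}{\pi\Phi(k)}.$$
The number $U$ of such unstable neurons therefore satisfies, conditionally,
$$\mathbb P(U\le2d)\le e^{6d}\,\mathbb Ee^{-3U}\le\exp\bigl(6d-(1-e^{-3})(N-d)\nu\sqrt\delta\bigr).$$
There are at most $(e/\delta)^{\delta N}$ choices of $t$ at distance $d$. Hence
$$\mathbb E|\mathcal F^*|\le Ne^{-\psi N}\,\mathbb EZ,\qquad\psi=\min_{\delta_0\le\delta\le4\delta_0}\Bigl(0.949\,\nu\sqrt\delta-\delta\bigl(7+\log\tfrac1\delta\bigr)\Bigr).$$
Choose $\delta_0$ so small that $\psi$ is positive, uniformly for large $N$, and
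$$\Phi(J_D)\,\bigl(e/(2\delta_0)\bigr)^{2\delta_0}<1. \tag{9}$$
Markov's inequality and Theorem 1 show that $|\mathcal F^*|/Z$ is exponentially small w.h.p.

If $J_D\le1/200$, take $\delta_0=10^{-4}$, which satisfies (9). For large $N$ we have $\nu\ge0.634$, and so
$$\psi\ge\min_{0.01\le y\le0.02}(0.6y-17y^2)=0.0043 .$$
Meanwhile $\frac1N\log\mathbb EZ\le\sqrt{2/\pi}\,k\le0.004$. Thus $\mathcal F^*$ is empty w.h.p., which also gives the gap in distances.

*Repelling fixed points are avoided.* Put $D=\lceil\delta_0N\rceil$ and $D'=\lfloor2\delta_0N\rfloor$. Choose a maximal set of repelling fixed points at mutual distances at least $D$, and call them centers. Every repelling fixed point is within distance $D$ of a center.

By the definition of repelling, distinct centers are more than $4\delta_0N$ apart. The balls of radius $D'$ around them are therefore disjoint. By (9) and Markov's inequality, these balls w.h.p. cover an exponentially small fraction of the cube. We may thus assume that the dynamics starts outside them.

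Each flip is uniform among the unstable neurons. While the distance $d$ to a center lies in $[D,D']$, the next flip increases it with probability at least $2/3$. So $2^{-d}$ is a supermartingale in this range.

By optional stopping, each visit to a ball reaches distance $D$ before leaving with probability at most $2^{-(D'-D)}$. In $T$ flips, at most $T$ visits begin. The probability of reaching a repelling fixed point is therefore at most $4T\,2^{-\delta_0N}$. Taking $c$ small enough proves the theorem. ∎

For $J_D\ge4$, Theorems 2 and 3 combine: the dynamics converges after linearly many flips, and w.h.p. it ends in a set of fixed points whose entropy is strictly smaller than (1).

## 5 Conclusion

### 5.1 Summary and Limitations

The entropy $\log(2\Phi(J_D))$ is shared by all balanced networks with weak independent synapses. A self-coupling independent of the network size makes every asynchronous trajectory converge. In the Gaussian model, the fixed points reached from a random state are subdominant, as the local-entropy picture of [1] suggests.

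Theorem 1 covers every positive self-coupling, but the dynamical constants $1/200$ and $4$ are far from the numerical threshold near $0.8$. We have not located the dense-cluster transition predicted in [1]. Theorem 3 concerns random-site updates only.

### 5.2 Future Directions

An input of order one on each neuron falls outside Theorem 1, and a rigorous count in that setting would bear directly on learning. The same is true of the strong interlayer couplings of the ferromagnetic chain in [1]. It would also be interesting to know whether the condition on $\max|J_{ij}|$ in (A2) can be removed, which would reduce the moment assumption to a finite variance.

## References

1. M. Scardecchia. *Learning by steering the neural dynamics: a statistical mechanics perspective.* arXiv:2510.11984.
2. D. Badalotti, C. Baldassi, M. Mézard, M. Scardecchia, R. Zecchina. *Dynamical learning in deep asymmetric recurrent neural networks.* arXiv:2509.05041.
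3. M. Stern, H. Sompolinsky, L. F. Abbott. *Dynamics of random neural networks with bistable units.* Phys. Rev. E 90 (2014).
4. M. Scardecchia, R. Zecchina. *Dendritic gating and persistent activity enable local learning in recurrent neural networks.* arXiv:2612.30184.
5. R. Marino, R. Livi, A. Politi. *Multiplicity of stable attractors in disordered neural models.* arXiv:2607.22047.
6. S. Marcus, A. M. Turner, G. Bunin, B. Derrida. *Fixed points of Boolean networks with sparse connections.* arXiv:2603.01008.
7. Y. Dandi, D. Gamarnik, L. Zdeborová. *Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality.* arXiv:2305.03591.
8. D. Minzer, A. Sah, M. Sawhney. *On perfectly friendly bisections of random graphs.* Ann. Probab. 52 (2024).
9. J. J. Hopfield. *Neural networks and physical systems with emergent collective computational abilities.* PNAS 79 (1982).
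10. Z.-B. Xu, G.-Q. Hu, C.-P. Kwong. *Asymmetric Hopfield-type networks: theory and applications.* Neural Networks 9 (1996).
11. A. Crisanti, H. Sompolinsky. *Dynamics of spin systems with randomly asymmetric bonds: Ising spins and Glauber dynamics.* Phys. Rev. A 37 (1988).
12. U. Bastolla, G. Parisi. *Attractors in fully asymmetric neural networks.* J. Phys. A 30 (1997).
13. R. Zecchina, G. Perrupato. *From spin glass theory to optimization in high dimensions and modern artificial neural networks.* arXiv:2611.34713.
14. A. M. Frieze. *On the independence number of random graphs.* Discrete Math. 81 (1990).
15. S. Chatterjee. *A simple invariance theorem.* arXiv:math/0508213.
16. J. Friedman, J. Kahn, E. Szemerédi. *On the second eigenvalue of random regular graphs.* STOC 1989.
17. O. Candogan, A. Ozdaglar, P. A. Parrilo. *Dynamics in near-potential games.* Games Econom. Behav. 82 (2013).
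18. W. Perkins, C. Xu. *Frozen 1-RSB structure of the symmetric Ising perceptron.* STOC 2021.
19. E. Abbe, S. Li, A. Sly. *Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron.* FOCS 2021.
20. L. H. Y. Chen, Q.-M. Shao. *A non-uniform Berry–Esseen bound via Stein's method.* Probab. Theory Related Fields 120 (2001).
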